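# Sharp memory and forecasting capacity bounds for nonlinear recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pairs of memory and forecasting capacities available to recurrent networks with $N$ neurons are determined, up to closure, for every stationary input with bounded spectral density. They form a convex set whose support function is an explicit sum of eigenvalues. This settles the sharpness question raised by Gonon, Grigoryeva, and Ortega. Their common bound for the two capacities holds for the *sum* of the two, and it is the exact supremum of the memory capacity for every input. The supremum of the forecasting capacity is also computed. For Gaussian inputs with spectral density bounded away from zero, it is governed by the singular values of the Hankel matrix of autocovariances, and echo state networks reach it up to a factor independent of $N$. For linear networks, a trace formula for the difference of the two capacities extends the controllability rank formula to dependent inputs. It follows that there are Gaussian inputs for which the optimal forecasting capacity of nonlinear networks is exactly twice that of linear ones, for every $N$.

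## 1. Introduction

The ***memory capacity*** MC of a recurrent network, introduced by Jaeger [12], adds up over all lags the fraction of the variance of a past input that an affine readout recovers from the current state. For independent inputs it cannot exceed the number $N$ of neurons [12, 6]. It equals the rank of the controllability matrix when the network is linear [10, 2], and it can depend strongly on the input scale when it is not [3].

With dependent inputs the state is also informative about the future, which leads to the ***forecasting capacity*** FC. Matrix formulas for the capacities of linear networks appear in [11, 13, 10, 14]. Marzen [13] bounded FC for linear networks by the performance of the Wiener filter, and gave one-neuron examples in which maximizing MC drives FC to zero. For general nonlinear networks, the best estimate that we know of is the main theorem of Gonon, Grigoryeva, and Ortega [10, Theorem 3.4]:

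$$
\mathrm{MC}\le NM,\qquad \mathrm{FC}\le NM. \tag{1.1}
$$

Here $M$ is the essential supremum of the input spectral density, normalized to have mean one. We write $m$ for its essential infimum. Whether (1.1) is sharp for correlated inputs is left open in [10, Section 4.3], where experiments show a gap in both inequalities.

We make two main contributions. First, *we replace (1.1) by an exact description of the capacities of $N$-neuron networks*. It gives both suprema and the optimal trade-off between memory and forecasting. Second, for linear networks, *we express $\mathrm{MC}-\mathrm{FC}$ through the eigenvalues of the connectivity matrix*, and use this to measure what nonlinearity adds. Among the consequences are the following bounds, each of which is sharp for every $N$.

| Networks | Inputs | Bound |
|---|---|---|
| arbitrary | arbitrary | $\mathrm{MC}+\mathrm{FC}\le NM$ |
| arbitrary | linearly predictable, e.g. Gaussian | $\mathrm{FC}\le N(\sqrt M-\sqrt m)^2$ |
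| linear | arbitrary | $\mathrm{FC}\le \frac N2(\sqrt M-\sqrt m)^2$ |

The material is arranged in the following way:

- Section 2 fixes the setting. Proposition 2.1 shows that any $N$ square-integrable functions of the past can be approximated by the state of a network with exactly $N$ neurons.
- Section 3 presents the first contribution. Theorem 3.1 determines the capacity region, and Theorem 3.2 makes it explicit for linearly predictable inputs.
- Section 4 presents the second. Theorem 4.1 contains the trace formula, Corollary 4.2 separates linear from nonlinear networks, and Theorem 4.3 shows how close standard architectures come to the optimum.
- Section 5 concludes. The proofs are collected in Section 6.

## 2. Recurrent networks driven by stationary inputs

**Inputs.** Let $(Z_t)_{t\in\mathbb Z}$ be real and strictly stationary, normalized to have mean zero and variance one, with autocovariance function $\gamma$. We assume that it has a bounded spectral density $f$. This is exactly the case in which the bound in [10] is finite. On the unit circle $\mathbb T$, with normalized Lebesgue measure, put $w(e^{i\omega}):=2\pi f(\omega)$. Then

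$$
\gamma(k)=\int_{\mathbb T}z^kw,\qquad w(\bar z)=w(z),\qquad m:=\operatorname{ess\,inf}w\le 1\le M:=\operatorname{ess\,sup}w .
$$

Let $\mathcal F_0:=\sigma(Z_t:t\le0)$, and let $\mathcal H$ be the real Hilbert space of centered elements of $L^2(\mathcal F_0)$.

**Networks.** A ***network with $N$ neurons*** is a Borel state map $F:D_N\times\mathbb R\to D_N$, with $D_N\subset\mathbb R^N$, together with a square-integrable solution of

$$
\mathbf X_t=F(\mathbf X_{t-1},Z_t)
$$

in which $\mathbf X_t$ is a fixed Borel function of $(Z_t,Z_{t-1},\dots)$. It is ***regular*** if the covariance matrix of $\mathbf X_0$ is invertible. It has the ***echo state property*** if every input sequence determines exactly one state sequence.

We call a network ***smoothly stable*** if $F$ is $C^\infty$, $D_N$ is compact, and a diffeomorphism of $\mathbb R^N$ conjugates $F$ to a uniform contraction in the state variable. Such networks have the echo state property and a filter that is continuous for the product topologies [10, Proposition 2.1].

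Our upper bounds hold for all networks. Their sharpness rests on the next result, whose proof stores the past in the digits of a number, a device familiar from Siegelmann and Sontag [19].

**Proposition 2.1 (Realization of prescribed states).** *Let $\mathbf Y\in L^2(\mathcal F_0;\mathbb R^N)$ and $\varepsilon>0$.*

**(i)** *Some network with $N$ neurons and the echo state property satisfies $\|\mathbf X_0-\mathbf Y\|_{L^2}<\varepsilon$.*

**(ii)** *If $N\ge2$, it can be chosen smoothly stable.*

**(iii)** *Some network with $N+1$ neurons, whose state map is smooth and a Euclidean contraction in the state, has a linear readout within $\varepsilon$ of $\mathbf Y$ in $L^2$.*

**Toeplitz and Hankel operators.** Let $\Pi$ be the orthogonal projection of $L^2(\mathbb T)$ onto the Hardy space $H^2$, and let $\Pi^\perp:=I-\Pi$. For $g\in H^2$ set

$$
Tg:=\Pi(wg),\qquad \Gamma g:=\Pi^\perp(wg).
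$$

These operators have matrices $(\gamma(i-j))_{i,j\ge0}$ and $(\gamma(i+j+1))_{i,j\ge0}$. For a bounded self-adjoint operator $K$, write

$$
\lambda_i(K):=\sup_{\dim E=i}\ \min_{x\in E,\ \|x\|=1}\langle Kx,x\rangle .
$$

The ***Hankel singular values*** of the input are $s_i:=\lambda_i(\Gamma^*\Gamma)^{1/2}$.

## 3. The exact memory and forecasting capacity bounds

Given a network, let $V\subset\mathcal H$ be the span of the centered components of $\mathbf X_0$, and let $P_V$ be the orthogonal projection onto it. The capacities of [10, Definition 3.1] are

$$
\mathrm{MC}=\sum_{t\le0}\|P_VZ_t\|^2,\qquad \mathrm{FC}=\sum_{t\ge1}\|P_VZ_t\|^2 .
$$

The ***capacity region*** $\mathcal R_N$ is the closure of the set of pairs $(\mathrm{MC},\mathrm{FC})$ of regular networks with $N$ neurons. Define two nonnegative operators on $\mathcal H$, which depend only on the input, by

$$
K_-X:=\sum_{t\le0}\mathrm E[XZ_t]\,Z_t,\qquad K_+X:=\sum_{t\ge1}\mathrm E[XZ_t]\,\mathrm E[Z_t\mid\mathcal F_0].
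$$

They are shown to be bounded in Section 6.2.

**Theorem 3.1.** *Let $N\ge1$, and take suprema over networks with $N$ neurons.*

**(i)** *The region $\mathcal R_N$ is compact and convex, and it is determined by*

$$
\max_{(x,y)\in\mathcal R_N}(\alpha x+\beta y)=\sum_{i=1}^N\lambda_i(\alpha K_-+\beta K_+),\qquad \alpha,\beta\in\mathbb R. \tag{3.1}
$$

*It is unchanged if the networks are required to have the echo state property or, for $N\ge2$, to be smoothly stable.*

**(ii)** *The optimal capacities are*

$$
\sup\mathrm{MC}=NM,\qquad \sup\mathrm{FC}=\sum_{i=1}^N\lambda_i(K_+).
$$

*The first supremum is attained if and only if the input is a white noise.*

**(iii)** *Every network, regular or not, satisfies*

$$
\mathrm{MC}+\mathrm{FC}\le NM. \tag{3.2}
$$

*For every $w$, there is a bounded input with that spectrum for which $\mathcal R_N$ is the whole triangle $\{x,y\ge0,\ x+y\le NM\}$, for all $N$.*

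By (ii) and (3.2), FC tends to zero along every sequence of networks that maximizes MC. The behavior seen in the examples of [13] therefore occurs for every input and every size. Unlike [10, Theorem 3.4], the result has no invertibility hypotheses.

Part (iii) shows that the spectrum alone cannot give more than (3.2). Much more is true when the input is ***linearly predictable***, meaning that each $\mathrm E[Z_t\mid\mathcal F_0]$ lies in the closed linear span of $\{Z_s:s\le0\}$. This covers Gaussian processes and causal invertible ARMA processes with independent or martingale difference innovations.

The extremal inputs have ***two-level*** spectra. Given $0<m<1<M$, this means that $w(e^{i\omega})=M$ for $|\omega|\le\omega_0:=\pi(1-m)/(M-m)$, and $w=m$ on the rest of the circle.

**Theorem 3.2.** *Suppose that the input is linearly predictable and $m>0$.*

**(i)** *Over all networks with $N$ neurons,*

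$$
\sup\mathrm{FC}=\sum_{i=1}^N\lambda_i\big(T^{-1/2}\Gamma^*\Gamma T^{-1/2}\big)\le\frac1m\sum_{i=1}^Ns_i^2. \tag{3.3}
$$

*If $\gamma$ is absolutely summable, this is $o(N)$ as $N\to\infty$.*

**(ii)** *Let $a_*:=2mM/(M+m)$. Every network satisfies $\mathrm{FC}/N\le B(\mathrm{MC}/N)$, where*

$$
B(a):=\begin{cases}\dfrac{(M-m)^2}{4mM}\,a,&0\le a\le a_*,\\[2mm] \dfrac{(M-a)(a-m)}{a},&a_*\le a\le M.\end{cases}
$$

*In particular, $\mathrm{FC}\le N(\sqrt M-\sqrt m)^2$.*

**(iii)** *For a Gaussian input with a two-level spectrum and every $N$,*

$$
\mathcal R_N=\{(Na,Nb):0\le a\le M,\ 0\le b\le B(a)\}.
$$

So for such inputs with summable autocovariances, the forecasting bound in (1.1) has the wrong order in $N$. When $m=0$, the last inequality in (ii) still holds, by (3.2).

The full trace of the operator in (3.3) is Marzen's Wiener bound for linear networks [13]. Its leading eigenvalues solve the classical problem of choosing $N$ linear statistics of the past that best predict the future [1]. What Theorem 3.2 adds is that they give the exact optimum for nonlinear networks, which must also update their state recursively within $N$ dimensions.

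## 4. The capacities of linear and echo state networks

A ***linear network*** has state map $F(\mathbf x,z)=A\mathbf x+\mathbf Cz$, where $A$ has spectral radius less than one, and state $\mathbf X_t=\sum_{k\ge0}A^k\mathbf CZ_{t-k}$. Let $r$ be the rank of the controllability matrix $(\mathbf C|A\mathbf C|\cdots|A^{N-1}\mathbf C)$. Let $\bar A$ be the restriction of $A$ to its column space, and let $\zeta_1,\dots,\zeta_r$ be the eigenvalues of $\bar A$, with multiplicity. Linear predictability is not assumed in this section unless stated.

### 4.1 A trace formula

For $|\zeta|<1$, denote by $\widetilde w(\zeta):=1+2\operatorname{Re}\sum_{k\ge1}\gamma(k)\zeta^k$ the Poisson integral of $w$.

**Theorem 4.1.** **(i)** *Every linear network satisfies*

$$
\mathrm{MC}-\mathrm{FC}=\sum_{i=1}^r\widetilde w(\zeta_i)=r+2\sum_{k\ge1}\gamma(k)\operatorname{tr}\bar A^k. \tag{4.1}
$$

**(ii)** *If $r\ge1$, then $a:=\mathrm{MC}/r$ and $b:=\mathrm{FC}/r$ satisfy*

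$$
(a-b)(M+m-a-b)\ge mM. \tag{4.2}
$$

*In particular, $\mathrm{FC}\le\frac N2(\sqrt M-\sqrt m)^2$.*

**(iii)** *For a two-level spectrum, every $N$, and every $d\in(m,M)$, there are linear networks with $r=N$ and $a-b=d$ that come arbitrarily close to equality in (4.2).*

For a white noise we have $m=M=1$, and the theorem reduces to $\mathrm{FC}=0$ and $\mathrm{MC}=r$. This is the rank formula of [10, Theorem 4.4].

With a Gaussian input the optimal predictors are linear, so one might expect linear networks to be optimal too. They are not.

**Corollary 4.2.** *For a Gaussian input with a two-level spectrum and every $N$, the supremum of FC over all networks is exactly twice its supremum over linear networks. For each $N$, ratios arbitrarily close to two, or larger, occur for Gaussian moving averages of finite order.*

### 4.2 What standard architectures achieve

Let $\mathrm{MC}^{\rm lin}_N$ and $\mathrm{FC}^{\rm lin}_N$ be the suprema over linear networks with $N$ neurons.

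**Theorem 4.3.** **(i)** *If $N$ is even, then $\mathrm{MC}^{\rm lin}_N=NM$. If $N$ is odd, then $\mathrm{MC}^{\rm lin}_N=(N-1)M+\mathrm{MC}^{\rm lin}_1$. For continuous $w$, one has $\mathrm{MC}^{\rm lin}_1=M$ if and only if $w(1)=M$ or $w(-1)=M$.*

**(ii)** *For $N\ge2$,*

$$
\mathrm{FC}^{\rm lin}_N\ge\frac1{12eM}\sum_{i=1}^Ns_i^2 .
$$

**(iii)** *The suprema of MC and FC over the echo state networks $F(\mathbf x,z)=\tanh(A\mathbf x+\mathbf Cz)$ with $\|A\|_2<1$ are at least $\mathrm{MC}^{\rm lin}_N$ and $\mathrm{FC}^{\rm lin}_N$, respectively.*

Under the hypotheses of Theorem 3.2 and for $N\ge2$, we obtain

$$
\frac1{12eM}\sum_{i=1}^Ns_i^2\ \le\ \sup\mathrm{FC}\ \le\ \frac1m\sum_{i=1}^Ns_i^2,
$$

whether the supremum runs over linear networks, tanh networks, or all networks.

### 4.3 An illustration

Let $Z_t=\phi Z_{t-1}+\epsilon_t$ with $0<\phi<1$ and i.i.d. innovations. Then $M=(1+\phi)/(1-\phi)$ and $K_+X=\kappa\,\mathrm E[XZ_0]Z_0$, where $\kappa:=\phi^2/(1-\phi^2)$. Hence $\sup\mathrm{FC}=\kappa$ for all $N$, and (4.1) reads

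$$
\mathrm{MC}=\mathrm{FC}+\sum_{i=1}^r\frac{1+\phi\zeta_i}{1-\phi\zeta_i}.
$$

The experiment in [10] uses $N=15$ and spectral radius $0.9$. At $\phi=0.9$, (1.1) bounds both capacities by $285$. The optimal forecasting capacity is $81/19\approx4.26$. The optimal memory capacity is indeed $285$, but the last formula gives $\mathrm{MC}<148$ at that spectral radius, so a gap had to appear in that experiment.

The whole trade-off has a closed form in this example.

**Proposition 4.4.** *For this input, the Pareto frontier of $\mathcal R_N$ is*

$$
\mathrm{MC}=(N-1)M+\frac{1-\phi^2}{(1-u\phi)^2},\qquad \mathrm{FC}=\frac{\phi^2(1-u^2)}{(1-u\phi)^2},\qquad \phi\le u\le1 .
$$

## 5. Conclusions

We have determined the closure of the set of capacity pairs of $N$-neuron networks, and with it the optimal form of both bounds in (1.1). Optimal memory is set by the norm of the Toeplitz matrix of autocovariances. For linearly predictable inputs with $m>0$, optimal forecasting is set by the leading singular values of their Hankel matrix.

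The networks of Proposition 2.1 use high precision, and no robustness to state noise is claimed for them. For $N=1$ they need not be continuous. For tanh networks we obtain the exact optimal memory when $N$ is even, but the optimal forecasting capacity only up to the factor $12eM/m$.

## 6. Appendices

### 6.1 Proof of Proposition 2.1

Cut $\mathbb R$ into half-open intervals at the points $j2^{-n}$, $|j|\le n2^n$. Let $q:\mathbb R\to\{0,\dots,\ell-1\}$ number these intervals in increasing order. As $n$ grows, the $\sigma$-algebras generated by the words

$$
W:=(q(Z_0),\dots,q(Z_{-n+1}))
$$

increase and generate $\mathcal F_0$. By martingale convergence, we may assume that $\mathbf Y=\mathbf g_W$ for some $n$ and some vectors $\mathbf g_\sigma\in\mathbb R^N$ indexed by $\sigma\in\{0,\dots,\ell-1\}^n$. After an arbitrarily small perturbation, the last coordinates of these vectors are pairwise distinct.

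**(i)** Take $D_N:=\{\mathbf g_\sigma\}$ and $F(\mathbf g_\sigma,z):=\mathbf g_{(q(z),\sigma_0,\dots,\sigma_{n-2})}$. The last $n$ inputs determine the state, so the echo state property holds, and $\mathbf X_0=\mathbf g_W$.

**(ii)** Choose smooth functions $q_j:\mathbb R\to[0,\ell-1]$ that converge pointwise to $q$. The state map

$$
G_j(y,z):=\frac{y+2q_j(z)}{2\ell}
$$

is a contraction on $[0,1]$. Its state at time zero satisfies, pointwise as $j\to\infty$,

$$
y_j=\sum_{k\ge0}\frac{2q_j(Z_{-k})}{(2\ell)^{k+1}}\longrightarrow y_*:=\sum_{k\ge0}\frac{2q(Z_{-k})}{(2\ell)^{k+1}} .
$$

We have $y_*\in I_W$, where

$$
I_\sigma:=\sum_{k<n}2\sigma_k(2\ell)^{-k-1}+[0,(2\ell)^{-n}].
$$

These closed intervals are disjoint, because their left endpoints are distinct even multiples of $(2\ell)^{-n}$.

Write $\mathbf g_\sigma=(p_\sigma,\mathbf v_\sigma)\in\mathbb R\times\mathbb R^{N-1}$. The $\mathbf v_\sigma$ are distinct, so there are smooth maps $Q:\mathbb R\to\mathbb R^{N-1}$ and $P:\mathbb R^{N-1}\to\mathbb R$ with $Q=\mathbf v_\sigma$ on $I_\sigma$ and $P(\mathbf v_\sigma)=p_\sigma$. For $\delta>0$, the map

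$$
\Phi(y,\mathbf v):=\big(\delta y+P(\mathbf v+Q(y)),\ \mathbf v+Q(y)\big)
$$

is a diffeomorphism of $\mathbb R^N$, being a composition of two invertible triangular maps. Moreover, $\Phi(y_*,0)=\mathbf g_W+(\delta y_*,0)$.

Conjugate by $\Phi$ the contraction $((y,\mathbf v),z)\mapsto(G_j(y,z),0)$ of $[0,1]\times[-1,1]^{N-1}$. The result is a smoothly stable network with $\mathbf X_0=\Phi(y_j,0)$. Since $\Phi$ does not depend on $j$, bounded convergence gives $\Phi(y_j,0)\to\Phi(y_*,0)$ in $L^2$. Take $\delta$ small and then $j$ large.

**(iii)** Let $\Psi:\mathbb R\to\mathbb R^N$ be smooth, compactly supported, and equal to $\mathbf g_\sigma$ on $I_\sigma$. For small $\eta>0$, the state map

$$
((y,\mathbf v),z)\mapsto\big(G_j(y,z),\ \eta\Psi(G_j(y,z))\big)
$$

is a Euclidean contraction. The readout $\mathbf v/\eta$ equals $\Psi(y_j)$ at time zero, which tends to $\mathbf g_W$ in $L^2$. ∎

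### 6.2 Proof of Theorem 3.1

Call a function on $\mathbb T$ *real* if its Fourier coefficients are real. Set $Jz^k:=Z_{-k}$ for $k\in\mathbb Z$. Since $\mathrm E[Jg\,Jh]=\langle wg,h\rangle$, the map $J$ extends to the real elements of $L^2(\mathbb T)$, with $\|J\|^2\le M$ and

$$
J^*Jg=wg,\qquad J^*X=\sum_{k\in\mathbb Z}\mathrm E[XZ_{-k}]z^k .
$$

Therefore, for $X\in\mathcal H$,

$$
\langle K_-X,X\rangle=\|\Pi J^*X\|^2,\qquad \langle K_+X,X\rangle=\|\Pi^\perp J^*X\|^2,\qquad K_-+K_+\le M. \tag{6.1}
$$

For a finite-dimensional subspace $V\subset\mathcal H$, put

$$
\mathbf c(V):=(\operatorname{tr}P_VK_-,\ \operatorname{tr}P_VK_+).
$$

Expanding $P_VZ_t$ in an orthonormal basis of $V$ shows that a network has $(\mathrm{MC},\mathrm{FC})=\mathbf c(V)$. As $\dim V\le N$, (6.1) proves (3.2).

We also record a construction. Since $w$ is even, there are real trigonometric polynomials $h_n$ with $\|h_n\|=1$ and $\langle wh_n,h_n\rangle\to M$. After multiplying them by suitable powers of $z$, we may take them orthonormal and in $H^2$. The unit vectors $X_n:=Jh_n/\|Jh_n\|\in\mathcal H$ then tend weakly to zero, so $\dim\mathcal H=\infty$. Moreover,

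$$
\|\Pi J^*X_n\|^2\ge\langle J^*X_n,h_n\rangle^2=\langle wh_n,h_n\rangle .
$$

Together with (6.1), this gives

$$
\mathbf c(\mathbb RX_n)\to(M,0). \tag{6.2}
$$

**(i)** Linear independence of $N$ vectors is an open condition, and $\mathbf c$ of their span depends continuously on them. Applying Proposition 2.1 to a basis of any $N$-dimensional subspace gives

$$
\mathcal R_N=\overline{\{\mathbf c(V):V\subset\mathcal H,\ \dim V=N\}} \tag{6.3}
$$

for each of the network classes in the statement. This set is bounded by (6.1).

Ky Fan's principle [8] states that $\max_{\dim V=N}\operatorname{tr}P_VK=\sum_{i\le N}\lambda_i(K)$ for a symmetric matrix $K$. Apply it to the finite-dimensional compressions of $\alpha K_-+\beta K_+$. Both sides increase with the compressing subspace, and their limits give (3.1).

Convexity is a property of generalized numerical ranges (compare [16]). We prove it by the rank reduction argument of [15] and Brickman's theorem [5], which says that two real quadratic forms map the unit sphere of $\mathbb R^n$, $n\ge3$, onto a convex subset of $\mathbb R^2$.

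Let $\mathbf p$ be a convex combination of $\mathbf c(V_0)$ and $\mathbf c(V_1)$, where $\dim V_0=\dim V_1=N$. Choose $E\supset V_0+V_1$ of finite dimension at least $N+2$. The symmetric operators $S$ on $E$ with

$$
0\le S\le I,\qquad \operatorname{tr}S=N,\qquad (\operatorname{tr}SK_-,\operatorname{tr}SK_+)=\mathbf p
$$

form a nonempty compact convex set. Let $S$ be an extreme point, and let $k$ be the number of its eigenvalues in $(0,1)$.

If $k\ge3$, the symmetric operators on the span of the corresponding eigenvectors form a space of dimension at least six. A nonzero one annihilates the three trace functionals, and adding or subtracting a small multiple of it contradicts extremality. The case $k=1$ is impossible because the trace is an integer. If $k=0$, then $S$ is a projection of rank $N$ and we are done.

If $k=2$, then $S=P_{E_1}+tP_{\mathbb Rx}+(1-t)P_{\mathbb Ry}$, where $\dim E_1=N-1$ and $x,y\in E\ominus E_1$. The latter space has dimension at least three. Brickman's theorem provides a unit vector $v$ in it with $\mathbf c(E_1\oplus\mathbb Rv)=\mathbf p$. This proves convexity.

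**(ii)** We use the following observation. Suppose that unit vectors $X_n\in\mathcal H$ tend weakly to zero and $\mathbf c(\mathbb RX_n)\to\mathbf p$. For finite-dimensional $V_0$ we have $P_{V_0}X_n\to0$, so $\mathbf c(V_0+\mathbb RX_n)\to\mathbf c(V_0)+\mathbf p$. Iterating and using (6.3),

$$
\mathbf c(V_0)+(N-\dim V_0)\,\mathbf p\in\mathcal R_N\qquad\text{whenever }\dim V_0\le N. \tag{6.4}
$$

With (6.2) and $V_0=0$, this gives $(NM,0)\in\mathcal R_N$, so $\sup\mathrm{MC}=NM$. The formula for $\sup\mathrm{FC}$ is a case of (3.1). Singular networks do not affect either supremum, because enlarging $V$ cannot decrease a component of $\mathbf c(V)$.

Suppose that some network has $\mathrm{MC}=NM$. Then there is a unit vector $X\in V$ for which $h:=\Pi J^*X$ has $\|h\|^2=M$. Hence $M=\langle X,Jh\rangle\le\|Jh\|$, and so

$$
\int(M-w)|h|^2=M^2-\|Jh\|^2\le0 .
$$

A nonzero element of $H^2$ is nonzero almost everywhere [7, Chapter 6]. Thus $w=M$ almost everywhere, and the input is a white noise. Conversely, for a white noise the delay line $\mathbf X_t=(Z_t,\dots,Z_{t-N+1})$ has $\mathrm{MC}=N=NM$.

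**(iii)** It remains to construct the input. Let $\Theta$ have density $f$, let $\Xi$ be independent of it and uniform on $[0,2\pi]$, and put

$$
Z_t:=\sqrt2\cos(t\Theta+\Xi).
$$

This process is bounded and strictly stationary, with autocovariance $\mathrm E\cos k\Theta=\gamma(k)$. It satisfies $Z_{t+1}+Z_{t-1}=2Z_t\cos\Theta$, and $Z_{-1}\ne0$ almost surely. So $\cos\Theta$ and all the $Z_t$ are $\mathcal F_0$-measurable, up to null sets.

We may therefore repeat the construction of (6.2) with $h_n\in(H^2)^\perp$, and (6.4) gives $(0,NM)\in\mathcal R_N$. The centered square-integrable functions of $\cos\Theta$ form an infinite-dimensional subspace of $\mathcal H$ orthogonal to every $Z_t$, so $(0,0)\in\mathcal R_N$. Since also $(NM,0)\in\mathcal R_N$, convexity and (3.2) finish the proof. ∎

### 6.3 Proof of Theorem 3.2

Here all functions on $\mathbb T$ are real. Since $m>0$, the space $\mathcal L:=J(H^2)$ is closed, and $U:=JT^{-1/2}$ is unitary from $H^2$ onto $\mathcal L$. By linear predictability, $\mathcal H\ominus\mathcal L$ is orthogonal to every $Z_t$, so $J^*$ and $K_\pm$ vanish on it. By (6.1),

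$$
U^*K_-U=T,\qquad U^*K_+U=T^{-1/2}\Gamma^*\Gamma T^{-1/2}. \tag{6.5}
$$

**(i)** The equality follows from (6.5) and Theorem 3.1(ii), and the inequality from $\|T^{-1/2}\|^2\le1/m$. If $\gamma$ is absolutely summable, truncating it approximates $\Gamma$ in norm by finite-rank operators. Then $s_i\to0$, and the bound is $o(N)$.

**(ii)** As in the Kantorovich and Shisha–Mond inequalities [18], we start from

$$
w^2\le(M+m)w-mM. \tag{6.6}
$$

Let $X\in\mathcal H$ be a unit vector, and write $(a_X,b_X):=\mathbf c(\mathbb RX)$. Let $Jg$, with $g\in H^2$, be its projection onto $\mathcal L$. Then $J^*X=wg$ and $\nu:=\langle wg,g\rangle\le1$. For any $s>0$,

$$
a_X+b_X=\|wg\|^2\le(M+m)\nu-mM\|g\|^2,
$$

$$
0\le\|g-s^{-1}Tg\|^2=\|g\|^2-\frac{2\nu}s+\frac{a_X}{s^2}.
$$

Combining the two lines gives

$$
a_X+b_X\le\Big(M+m-\frac{2mM}s\Big)\nu+\frac{mM}{s^2}a_X .
$$

For $s\ge a_*$ the coefficient of $\nu$ is nonnegative. Sum over an orthonormal basis of $V$, which has at most $N$ elements. With $a=\mathrm{MC}/N$ and $b=\mathrm{FC}/N$, we get

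$$
a+b\le M+m-\frac{2mM}s+\frac{mM}{s^2}a .
$$

The choice $s=\max(a,a_*)$ yields $b\le B(a)$. Finally, $\max B=B(\sqrt{mM})=(\sqrt M-\sqrt m)^2$.

**(iii)** Now (6.6) is an equality, so

$$
\Gamma^*\Gamma=(M+m)T-mM-T^2=(M-T)(T-m).
$$

By the Hartman–Wintner theorem [7, Chapter 7], the spectrum of the self-adjoint Toeplitz operator $T$ is $[\operatorname{ess\,inf}w,\operatorname{ess\,sup}w]=[m,M]$. No point $a$ of this interval is isolated, so there are unit vectors $h_n$ tending weakly to zero with $(T-a)h_n\to0$. By (6.5) and (6.4), applied to $Uh_n$,

$$
N\Big(a,\frac{(M-a)(a-m)}a\Big)\in\mathcal R_N,\qquad m\le a\le M .
$$

Since the input is Gaussian and nondegenerate, the variables $Z_t^2-1$, $t\le0$, are linearly independent and orthogonal to every $Z_s$. Hence $(0,0)\in\mathcal R_N$. By convexity, $\mathcal R_N/N$ contains the graph of $B$, the segment $[0,M]\times\{0\}$, and everything between them. Part (ii) gives the opposite inclusion. ∎

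### 6.4 Proof of Theorem 4.1

We may assume $r\ge1$. Put

$$
k_\zeta(z):=\frac{\sqrt{1-|\zeta|^2}}{1-\bar\zeta z},\qquad \theta_j(z):=\prod_{i\le j}\frac{z-\zeta_i}{1-\bar\zeta_iz},\qquad \theta:=\theta_r,\qquad \mathcal K:=H^2\ominus\theta H^2 .
$$

We use two standard facts [9]. The space $\mathcal K$ consists of the functions $p(z)/\prod_i(1-\bar\zeta_iz)$ with $\deg p<r$. The Takenaka–Malmquist functions $\psi_j:=\theta_{j-1}k_{\zeta_j}$, $1\le j\le r$, form an orthonormal basis of it.

For $\mathbf v\in\mathbb R^N$ we have $\mathbf v^\top\mathbf X_0=Jg_{\mathbf v}$, where

$$
g_{\mathbf v}(z):=\sum_{k\ge0}(\mathbf v^\top A^k\mathbf C)z^k=\mathbf v^\top(I-z\bar A)^{-1}\mathbf C .
$$

The list $(\zeta_i)$ is invariant under complex conjugation, so $\theta$ is real, and Cramer's rule gives $g_{\mathbf v}\in\mathcal K$. Also, $g_{\mathbf v}=0$ exactly when $\mathbf v$ is orthogonal to all the vectors $A^k\mathbf C$. By counting dimensions, the $g_{\mathbf v}$ are all the real elements of $\mathcal K$, and $V$ is their image under $J$. Every conjugation-invariant list of $N$ points of the open disc arises in this way with $r=N$, from a companion matrix.

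Let $G$ be the compression to $\mathcal K$ of multiplication by $w$. It has a real orthonormal eigenbasis $e_1,\dots,e_r$, with eigenvalues $d_i=\int w|e_i|^2>0$. The variables $Je_i/\sqrt{d_i}$ are an orthonormal basis of $V$, so (6.1) gives

$$
\mathrm{MC}=\sum_i\frac{\|\Pi(we_i)\|^2}{d_i},\qquad \mathrm{FC}=\sum_i\frac{\|\Pi^\perp(we_i)\|^2}{d_i}. \tag{6.7}
$$

**(i)** Consider the standard conjugation $g^\sharp:=\theta\bar z\bar g$ of $L^2(\mathbb T)$ [9]. It is an antilinear isometric involution, it preserves real functions, and it commutes with multiplication by $w$. Since $(\theta z^k)^\sharp=z^{-k-1}$, it exchanges $\theta H^2$ with $(H^2)^\perp$ and preserves $\mathcal K$. Splitting $H^2=\mathcal K\oplus\theta H^2$, we obtain

$$
\|\Pi(we_i)\|^2=\|Ge_i\|^2+\|P_{\theta H^2}(we_i)\|^2=d_i^2+\|\Pi^\perp(we_i^\sharp)\|^2 .
$$

The variables $Je_i^\sharp/\sqrt{d_i}$ are another orthonormal basis of $V$. Hence $\sum_i\|\Pi^\perp(we_i^\sharp)\|^2/d_i=\mathrm{FC}$, and

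$$
\mathrm{MC}-\mathrm{FC}=\sum_id_i=\operatorname{tr}G=\sum_j\int w|\psi_j|^2=\sum_j\widetilde w(\zeta_j).
$$

The last step holds because $|\psi_j|^2=|k_{\zeta_j}|^2$ is the Poisson kernel. The second expression in (4.1) follows from $\sum_j\zeta_j^k=\operatorname{tr}\bar A^k$.

**(ii)** By (6.7), (6.6), and the Cauchy–Schwarz inequality,

$$
\mathrm{MC}+\mathrm{FC}=\sum_i\frac{\|we_i\|^2}{d_i}\le r(M+m)-mM\sum_i\frac1{d_i}\le r(M+m)-\frac{mMr^2}{\sum_id_i}. \tag{6.8}
$$

Since $\sum_id_i=r(a-b)$, this is (4.2). With $d:=a-b>0$, it reads

$$
2b\le M+m-d-\frac{mM}d\le(\sqrt M-\sqrt m)^2 .
$$

**(iii)** The function $\widetilde w$ extends continuously to $\mathbb T\setminus\{e^{\pm i\omega_0}\}$, where it equals $M$ or $m$. In particular it equals $M$ at $1$ and $m$ at $-1$. By the intermediate value theorem, it takes the value $d$ at a real point, and at a nonreal point of each upper semicircle of radius close to one. This gives points $\xi_n$ with $\widetilde w(\xi_n)=\widetilde w(\bar\xi_n)=d$ and $|\xi_n|\to1$. Necessarily $\xi_n\to e^{i\omega_0}$.

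For fixed $\zeta$ we have $\int|k_{\xi_n}k_\zeta|\to0$, because $\|k_{\xi_n}\|_{L^1}\to0$, and likewise for $\bar\xi_n$. Also $\int|k_{\xi_n}k_{\bar\xi_n}|\to0$, because on each half of the circle one factor tends to zero uniformly.

Given $\varepsilon>0$, we can thus choose $N$ distinct points $\zeta_i$ with

$$
\widetilde w(\zeta_i)=d,\qquad \int|k_{\zeta_i}k_{\zeta_j}|<\varepsilon\quad(i\ne j).
$$

To do so, start with the real point if $N$ is odd, and add conjugate pairs one at a time. The corresponding network has $a-b=d$, by (i).

As $\varepsilon\to0$, the Gram matrices of the basis $(k_{\zeta_i})$ of $\mathcal K$, for the weights $1$ and $w$, tend to $I$ and $dI$. Hence all $d_i\to d$. The first inequality in (6.8) is an equality for a two-level spectrum, and the second becomes one in the limit. ∎

### 6.5 Proof of Corollary 4.2

By Theorem 3.2(iii), the supremum over all networks is $N(\sqrt M-\sqrt m)^2$. By Theorem 4.1(ii) and (iii), with $d=\sqrt{mM}$, the supremum over linear networks is half of this.

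Let $w_n$ be the Fejér means of the two-level function $w$. They are even trigonometric polynomials of mean one with values in $[m,M]$, and hence normalized spectra of Gaussian moving averages of finite order. Since $w_n\to w$ boundedly almost everywhere, the associated operators satisfy $T_n\to T$ and $\Gamma_n\to\Gamma$ strongly. As $m\le T_n\le M$, also $\Gamma_nT_n^{-1/2}\to\Gamma T^{-1/2}$ strongly.

The optimum in (3.3) for $w_n$ is the supremum of $\sum_{i\le N}\|\Gamma_nT_n^{-1/2}h_i\|^2$ over orthonormal families $(h_i)$. Its lower limit is therefore at least $N(\sqrt M-\sqrt m)^2$. By Theorem 4.1(ii), the linear optimum is at most half of this number for every $n$. ∎

### 6.6 Proof of Theorem 4.3

Adding points to the list $(\zeta_i)$ enlarges $\mathcal K$, and hence $V$. So it suffices to consider linear networks with $r=N$, which are regular.

**(i)** Recall that $\sup_{|\xi|<1}\widetilde w(\xi)=M$. For even $N$, use $N/2$ copies of the pair $\xi,\bar\xi$. Then (4.1) gives $\mathrm{MC}\ge N\widetilde w(\xi)$, and the claim follows from (3.2).

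Let $N$ be odd. Write $V_\zeta$, $\mathrm{MC}(\zeta)$, and $\mathrm{FC}(\zeta)$ for the objects associated with the one-neuron network with real eigenvalue $\zeta$. The matrix $A$ has a real eigenvalue $\zeta$, so $V\supset V_\zeta$, and (6.1) gives $\mathrm{MC}\le\mathrm{MC}(\zeta)+(N-1)M$.

Conversely, use any real $\zeta\in(-1,1)$ and $(N-1)/2$ copies of $\xi,\bar\xi$. Since $\mathrm{FC}\ge\mathrm{FC}(\zeta)$, two applications of (4.1) give

$$
\mathrm{MC}\ge(N-1)\widetilde w(\xi)+\widetilde w(\zeta)+\mathrm{FC}(\zeta)=(N-1)\widetilde w(\xi)+\mathrm{MC}(\zeta).
$$

Taking suprema proves the formula for odd $N$.

Finally, (4.1) and (3.2) imply

$$
\widetilde w(\zeta)\le\mathrm{MC}(\zeta)\le\tfrac12\big(\widetilde w(\zeta)+M\big).
$$

Thus $\mathrm{MC}^{\rm lin}_1=M$ if and only if $\sup_{(-1,1)}\widetilde w=M$. For continuous $w$, the maximum principle makes this equivalent to $\max\{w(1),w(-1)\}=M$.

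**(ii)** By (6.7), the bound $d_i\le M$, and the invariance of the Hilbert–Schmidt norm under a change of orthonormal basis,

$$
\mathrm{FC}\ge\frac1M\sum_{i=1}^N\|\Gamma e_i\|^2=\frac1M\sum_{j=1}^N\|\Gamma\psi_j\|^2. \tag{6.9}
$$

We select the eigenvalues greedily, in the spirit of adaptive Fourier decomposition [17]. The tool is Bonsall's theorem [4] with Treil's constant [20, Theorem 1.1]: every Hankel operator $\Lambda:H^2\to(H^2)^\perp$ satisfies

$$
\|\Lambda\|^2\le4e\sup_{|\zeta|<1}\|\Lambda k_\zeta\|^2 .
$$

Fix $0<c<1/(4e)$, and suppose that $\zeta_1,\dots,\zeta_{2j}$ have been chosen. The map $h\mapsto\Gamma(\theta_{2j}h)$ is the Hankel operator with symbol $w\theta_{2j}$. Its norm is at least $s_{2j+1}$, because $\theta_{2j}H^2$ has codimension $2j$ and so meets every subspace of dimension $2j+1$ nontrivially. We can therefore choose $\zeta_{2j+1}$ with

$$
\|\Gamma\psi_{2j+1}\|^2\ge c\,s_{2j+1}^2 ,
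$$

and then set $\zeta_{2j+2}:=\bar\zeta_{2j+1}$.

Do this for $0\le j<n:=\lfloor N/2\rfloor$, and set $\zeta_N:=0$ if $N$ is odd. Since the $s_i$ are nonincreasing and $n\ge1$, (6.9) gives

$$
\mathrm{FC}\ge\frac cM\big(s_1^2+s_3^2+\dots+s_{2n-1}^2\big)\ge\frac c{3M}\sum_{i=1}^Ns_i^2 .
$$

Let $c\to1/(4e)$.

**(iii)** Take a regular linear network with state $\mathbf X$. After a linear change of coordinates, which preserves $V$, we may assume $\|A\|_2<1$. Let $\eta\mathbf Y^\eta$ be the state of the tanh network with parameters $A$ and $\eta\mathbf C$. Put

$$
R_t:=|\mathbf C|\sum_{k\ge0}\|A\|_2^k\,|Z_{t-k}|\in L^2 .
$$

From $|\tanh x|\le|x|$ we get $|A\mathbf Y^\eta_{t-1}+\mathbf CZ_t|\le R_t$. From $|\tanh x-x|\le\min(|x|,|x|^3)$ we then get

$$
|\mathbf Y_t^\eta-A\mathbf Y^\eta_{t-1}-\mathbf CZ_t|\le\min(R_t,\eta^2R_t^3).
$$

By stationarity and dominated convergence,

$$
\|\mathbf Y_0^\eta-\mathbf X_0\|_{L^2}\le\frac{\|\min(R_0,\eta^2R_0^3)\|_{L^2}}{1-\|A\|_2}\longrightarrow0\qquad(\eta\to0).
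$$

The components of $\mathbf X_0$ are linearly independent, so both capacities converge to those of the linear network. ∎

### 6.7 Proof of Proposition 4.4

For $\phi<u<1$, let $X:=\sum_{k\ge0}u^k\epsilon_{-k}$. The innovations have variance $1-\phi^2$, so

$$
\|X\|^2=\frac{1-\phi^2}{1-u^2},\qquad \mathrm E[XZ_{-k}]=\frac{1-\phi^2}{1-u\phi}\,u^k\quad(k\ge0).
$$

The point in the statement is therefore $\mathbf c(\mathbb RX)+(N-1)(M,0)$. It belongs to $\mathcal R_N$ by (6.2) and (6.4).

Define $\beta>0$ by $\beta\kappa=\phi/(u-\phi)$, and put $K:=K_-+\beta K_+$. The identity $uX=\phi Z_0+(u-\phi)\sum_{k\ge0}u^kZ_{-k}$ shows that $KX=\mu X$, where

$$
\mu=\frac{1-\phi^2}{1+\phi^2-\phi(u+1/u)}>M .
$$

Theorem 3.1 gives $\lambda_i(K_-)=M$ for all $i$. As $K_+$ is nonnegative of rank one, $\lambda_i(K)=M$ for $i\ge2$, and hence $\lambda_1(K)=\mu$. By (3.1), our point maximizes $x+\beta y$ on $\mathcal R_N$, so it is Pareto optimal.

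These points form a continuous curve whose endpoints, at $u=\phi$ and $u=1$, have the maximal values $\mathrm{FC}=\kappa$ and $\mathrm{MC}=NM$. Since $\mathcal R_N$ is closed and convex, the curve with its endpoints is the entire frontier. ∎
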